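\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\rA}{\mathrm A}
\newcommand{\rC}{\mathrm C}
\newcommand{\rP}{\mathrm P}
\newcommand{\pin}{\psi_\infty}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Long-time convergence of adaptive biasing force methods:\\
When the Helmholtz projection gives an exponential speed-up}
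\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the adaptive biasing force (ABF) method with its Helmholtz-projected version (PABF). The setting is the mean-field overdamped dynamics on $M\times\T^d$, the reaction coordinate being the projection onto a closed manifold $M$. Up to factors polynomial in the inverse temperature $\beta$, the projection affects the convergence rate only by removing the harmonic part of the estimated mean force. Once this finite-dimensional part is removed, ABF converges, up to such factors, as fast as the dynamics biased by the exact free energy, however metastable the conditional measures are. This applies to the standard method when the first Betti number $b_1(M)$ vanishes. For general $M$ and every smooth potential, we determine the optimal rates of standard ABF up to polynomial factors, and we compute their Arrhenius exponents. These involve the first homology of sublevel sets of the biased energy. Whenever $b_1(M)>0$, the circle included, there are potentials for which PABF converges in a time polynomial in $\beta$, whereas ABF, from suitable initial conditions, keeps an exactly flat histogram and a free energy error of order one for an exponentially long time.
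\end{abstract}

\noindent\emph{Keywords:} Adaptive biasing force; Helmholtz--Hodge decomposition; Free energy; Metastability; Arrhenius law.

\section{Introduction}

\subsection{The model}

Let $M$ be a connected compact Riemannian manifold without boundary, of dimension $m\ge1$, and let $\T=\R/\mathbb Z$. Configurations are points $x=(z,y)$ of
\[
\cD=M\times\T^d,\qquad d\ge1,\qquad n=m+d.
\]
The volume measures $dz$, $dy$ and $dx$ are normalized to have mass one. Given a smooth potential $V:\cD\to\R$ and an inverse temperature $\beta>0$, the Gibbs measure proportional to $e^{-\beta V}dx$ is sampled by the overdamped Langevin dynamics
\[
dX_t=-\beta\nabla V(X_t)\,dt+\sqrt2\,dW_t,
\]
by which we mean the diffusion with generator $\Delta-\beta\nabla V\cdot\nabla$. With the other usual choice of time unit, all the rates below are divided by $\beta$.

\subsection{Reaction coordinate, free energy and ideal dynamics}

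The reaction coordinate is $\xi(z,y)=z$. Typical ranges are $M=\T^m$ for dihedral angles, and the sphere or $SO(3)$ for an orientation. The free energy and the associated biased density are
\begin{equation}\label{eq:free}
A(z)=-\beta^{-1}\ln\int_{\T^d}e^{-\beta V(z,y)}dy,\qquad \pin=e^{-\beta(V-A\circ\xi)}.
\end{equation}
Under $\pin$, the reaction coordinate is uniformly distributed. If $A$ were known, one would run the Langevin dynamics in the potential $V-A\circ\xi$. We call it the \emph{ideal dynamics}, and denote its spectral gap by
\[
\lambda=\inf_\varphi\frac{\int|\nabla\varphi|^2\pin}{\Var_{\pin}(\varphi)}.
\]
Adaptive methods imitate this dynamics while learning $A$, so $\lambda$ is the natural benchmark for their speed.

\subsection{The ABF and projected ABF methods}

The adaptive biasing force method \cite{DP,HC} relies on the fact that $\nabla A$ is the conditional average of $f=\nabla_zV$ at equilibrium. In the limit of infinitely many replicas, it reads
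\begin{equation}\label{eq:sde}
dX_t=-\beta\big(\nabla V(X_t)-B_t(\xi(X_t))\big)dt+\sqrt2\,dW_t,\qquad F_t(z)=\mathbb E[f(X_t)\mid\xi(X_t)=z],
\end{equation}
with the bias $B_t=F_t$. Out of equilibrium, $F_t$ need not be a gradient. Alrachid and Leli\`evre \cite{AL} proposed the projected method (PABF), in which $B_t$ is the gradient closest to $F_t$. They proved exponential convergence, showed that projecting a random field reduces its variance, and observed faster convergence in simulations.

The known convergence rates do not show any advantage for the projection. The estimates of \cite{LRS} for ABF, of \cite{AL} for PABF and of \cite{LMM} for both are all limited by the worst logarithmic Sobolev constant of the conditional measures $\pin(z,\cdot)$. This constant is exponentially small in $\beta$ as soon as one fibre $\{z\}\times\T^d$ contains two wells, even when the ideal dynamics is fast. Leli\`evre and Minoukadeh \cite{LM} went beyond this limitation for a model with two channels. More recently, Blassel et al.\ \cite{BCCHL} compared the optimal entropy rates of a partially biased ABF dynamics and of an adaptive biasing potential dynamics. Their explicit bounds also rest on conditional inequalities. For versions of the method based on a single trajectory, see \cite{BBM,ELM}.

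\subsection{What the projection changes}

We address two questions. Is ABF as fast as the ideal dynamics? Can the projection make it substantially faster? Both answers depend on the topology of $M$.

The projection removes two components of $F_t$. The first one carries the curl. We show that it is controlled by the entropy dissipation of ABF itself, so that removing it gains at most a factor of order $\beta^2$. The second one is harmonic, and lies in a space whose dimension is the first Betti number $b_1(M)$. On a torus, it is just the average of $F_t$. Removing it is enough to reach the ideal rate up to a polynomial factor (Theorem~\ref{thm:ideal}). Keeping it can cost an exponential factor, which we identify for every smooth potential (Theorems~\ref{thm:abf} and~\ref{thm:arr}).

The mechanism is already visible for $M=\T$. Since ABF cancels the mean drift at every $z$, the expected signed number of turns made by $\xi(X_t)$ is zero. Suppose that the low-energy region contains no loop winding around the circle. Until the process leaves this region, its number of turns is the increment of a function of the configuration. The mean of this function is then almost conserved, and a wrong initial value persists (Theorem~\ref{thm:trap}). A gradient bias does not create this conservation law.

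Section~\ref{sec:res} states the results. Section~\ref{sec:ex} gives potentials for which the two methods differ exponentially. Section~\ref{sec:proofs} contains the proofs.

\section{Longtime convergence with and without projection}\label{sec:res}

\subsection{Helmholtz--Hodge decomposition}

We identify vector fields with one-forms, and regard a field on $M$ as a field on $\cD$ with no component along $y$. The norm of $L^2(M)$ is denoted by $\|\cdot\|$, and the spectral gap of the Laplacian of $M$ by $\lambda_M$. Let $\cH$ be the space of harmonic fields, that is, closed and divergence-free fields. It has dimension $b_1(M)$. Every field $S$ on $M$ has an orthogonal decomposition
\[
S=\nabla g+\Pi S+\Pi'S,
\]
with $\Pi S\in\cH$ and $\Pi'S$ coexact, hence divergence-free. The three projections are bounded on $L^q$ for $1<q<\infty$, and
\begin{equation}\label{eq:hodge}
\|\Pi'S\|\le C\|dS\|,
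\end{equation}
where $C$ depends only on $M$; see \cite{Scott}.

\subsection{Three adaptive dynamics}

For a smooth positive probability density $\psi$ on $\cD$, set
\[
\psi^\xi=\int\psi\,dy,\qquad F[\psi]=\frac1{\psi^\xi}\int f\psi\,dy.
\]
The density of the process \eqref{eq:sde} solves
\begin{equation}\label{eq:fp}
\partial_t\psi=\dv\big(\nabla\psi+\beta(\nabla V-B_t)\psi\big),\qquad B_t=F_t-QF_t,\qquad F_t=F[\psi_t].
\end{equation}
We consider three choices for $Q$, and attach the corresponding index to all the related quantities:
\[
Q_\rA=0\ \ \text{(ABF)},\qquad Q_\rC=\Pi\ \ \text{(centred ABF)},\qquad Q_\rP=\Pi+\Pi'\ \ \text{(PABF)}.
\]
On $\T^m$, the centred bias is $F_t-\int F_t\,dz$ and requires no Poisson solver. For $m=1$ it coincides with the projected bias, and it is suggested in a remark of \cite{AL}. If $b_1(M)=0$, centred ABF is standard ABF.

Initial conditions are always smooth positive probability densities. Equation \eqref{eq:fp} then has a unique global smooth positive solution, which depends smoothly on the initial condition. Indeed, the nonlinearity is smooth in H\"older spaces as long as $\psi^\xi>0$, the marginal obeys the maximum principle by \eqref{eq:flux} below, and $B_t$ is bounded in every $L^q$, $q<\infty$, independently of the solution.

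We call $\psi$ \emph{flat} if $\psi^\xi=1$. The three dynamics preserve flatness.

\subsection{Statements of the convergence results}

\subsubsection{Entropy and optimal rates}

Let $H(\cdot|\cdot)$ be the relative entropy, and $E(\psi)=H(\psi|\pin)$. Consider the property
\begin{equation}\label{eq:rate}
E(\psi_t)\le C_0\,e^{-2rt}E(\psi_0)\qquad\text{for all flat $\psi_0$ and all $t\ge0$.}
\end{equation}
The \emph{uniform rate} $\Lambda$ is the largest $r$ for which \eqref{eq:rate} holds with $C_0=1$. The \emph{asymptotic rate} $\Gamma\ge\Lambda$ is the supremum of the $r$ for which it holds with some finite $C_0$, which may depend on $V$, $\beta$ and $r$. The uniform rate also controls initial conditions which are not flat.

\begin{proposition}\label{prop:gen}
There is a constant $C$, depending only on $M$, such that every solution of any of the three dynamics satisfies
\[
E(\psi_t)\le C\big(E(\psi_0)+K^2\big)\,e^{-\min(\Lambda,\lambda_M)t/2},
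\qquad\text{where } K=1+\beta\big(\|\nabla V\|_\infty+\osc V\big).
\]
Moreover, $\int|F_t-\nabla A|^2\psi_t^\xi\le2\|\nabla V\|_\infty^2E(\psi_t)$.
\end{proposition}

\subsubsection{Convergence rates at any temperature}

\begin{theorem}\label{thm:ideal}
There is a constant $C$, depending only on $M$, such that for all $d$, $V$ and $\beta$,
\[
\Lambda_\rA\le\Lambda_\rC\le\Lambda_\rP\le CK^2\Lambda_\rC,\qquad \Gamma_\rA\le\Gamma_\rC\le\Gamma_\rP,
\]
and
\[
\frac{\lambda}{CK^{m+7}}\le\Lambda_\rC\le\Gamma_\rP\le CK^2\lambda.
\]
In particular, if $b_1(M)=0$, both rates of standard ABF are equal to $\lambda$ up to a factor $CK^{m+7}$.
\end{theorem}

No functional inequality for the conditional measures enters these bounds, and the exponent does not depend on $d$.

When $b_1(M)>0$, standard ABF is subject to a second limitation. For a smooth function $\varphi$ on $\cD$, let $\pin^\varphi=e^\varphi\pin/\int e^\varphi\pin\,dy$, which is a flat density. Define the \emph{mobility} and the \emph{nonlinear mobility} by
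\begin{equation}\label{eq:kappa}
\kappa_1=\inf_{h\in\cH\setminus\{0\},\ \varphi}\frac{\int|\nabla\varphi-h|^2\pin}{\|h\|^2},\qquad
\kappa_*=\inf_{h\in\cH\setminus\{0\},\ \varphi}\frac{\int|\nabla\varphi-h|^2\pin^\varphi}{\|h\|^2}.
\end{equation}
Both are at most $1$, and we set them equal to $1$ if $b_1(M)=0$. On $\T^m$, $\kappa_1$ is the smallest eigenvalue of the effective diffusion matrix of the unwrapped reaction coordinate under the ideal dynamics.

\begin{theorem}\label{thm:abf}
There is a constant $C$, depending only on $M$ and $d$, such that for all $V$ and $\beta$,
\[
\frac{\min(\lambda,\kappa_1)}{CK^{2n}}\le\Gamma_\rA\le CK^2\min(\lambda,\kappa_1),\qquad
\frac{\min(\lambda,\kappa_*)}{CK^{2n+4}}\le\Lambda_\rA\le CK^2\min(\lambda,\kappa_*).
\]
\end{theorem}

\subsubsection{The low temperature regime}

We now fix $V$ and let $\beta\to\infty$. The biased potential $V-A\circ\xi$ converges uniformly to
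\[
U_V(z,y)=V(z,y)-\min_{y'}V(z,y').
\]
Let $\mathsf H(x,x')$ be the infimum, over the paths from $x$ to $x'$, of the maximum of $U_V$ along the path. We define three energy levels:
\begin{align*}
\delta_0&=\sup_{x,x'}\big(\mathsf H(x,x')-U_V(x)-U_V(x')\big),\\
\delta_1&=\sup\big\{s\ge0:\ \nabla\theta=h\text{ on }\{U_V<s\}\text{ for some }h\in\cH\setminus\{0\},\ \theta\in C^\infty(\cD)\big\},\\
\delta_*&=\sup\big\{s\ge0:\ \nabla\theta=h\text{ on }\{U_{V-\theta}<s\}\text{ for some }h\in\cH\setminus\{0\},\ \theta\in C^\infty(\cD)\big\},
\end{align*}
with $\delta_1=\delta_*=0$ if $b_1(M)=0$.

The level $\delta_0$ is the classical critical depth of $U_V$. It vanishes when all the sets $\{U_V<s\}$ are connected. By de Rham duality, $\delta_1$ is the level above which
\[
\xi_*:H_1(\{U_V<s\};\R)\to H_1(M;\R)
\]
is onto. In other words, it is the energy needed to realize all the homology of $M$ by closed paths of configurations. Replacing $(h,\theta)$ by $(\eta h,\eta\theta)$ and letting $\eta\to0$ shows that $\delta_1\le\delta_*$.

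\begin{theorem}[Arrhenius laws]\label{thm:arr}
Let $V$ be any smooth potential. For $r\in\{\Lambda_\rC,\Gamma_\rC,\Lambda_\rP,\Gamma_\rP\}$,
\[
\lim_{\beta\to\infty}-\beta^{-1}\ln r=\delta_0,
\]
and $r\ge\beta^{-k}e^{-\beta\delta_0}$ for some $k$ and all large $\beta$. For standard ABF,
\[
\lim_{\beta\to\infty}-\beta^{-1}\ln\Gamma_\rA=\max(\delta_0,\delta_1),\qquad
\lim_{\beta\to\infty}-\beta^{-1}\ln\Lambda_\rA=\max(\delta_0,\delta_*).
\]
\end{theorem}

The projection therefore improves the asymptotic rate by an exponential factor if and only if $\delta_1>\delta_0$. This condition is open for the uniform norm on $V$. The next theorem shows that the slowness of ABF concerns errors of order one, and not only the tail of the convergence.

\begin{theorem}[Spurious equilibria]\label{thm:trap}
Assume that $\delta_*>0$. Let $s>0$, $h\in\cH\setminus\{0\}$ and $\theta\in C^\infty(\cD)$ satisfy $\nabla\theta=h$ on $\{U_{V-\theta}<s\}$, and set $\alpha=s/(16(m+1))$. Let $A^*$ and $\psi^*$ be given by \eqref{eq:free} with $V-\theta$ in place of $V$. For all large $\beta$, the solution of standard ABF started from $\psi^*$ is flat and satisfies
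\[
\|F_t-h-\nabla A^*\|_\infty\le e^{-\alpha\beta}\qquad\text{for }0\le t\le e^{\alpha\beta}.
\]
In particular, $\|F_t-\nabla A\|\ge\|h\|/2$ on this time interval.

If $\delta_1>0$, one can choose $(s,h,\theta)$ so that a projection made afterwards does not correct the error: if $\nabla A_t$ is the gradient part of $F_t$, then $\inf_{c\in\R}\|A_t-A-c\|\ge\varepsilon_0$ on the same interval, with $\varepsilon_0>0$ independent of $\beta$.
\end{theorem}

\begin{corollary}\label{cor:dich}
Assume that $\delta_0=0$, so that the ideal dynamics has no energy barrier. There is $k$ such that, for all large $\beta$, all $\psi_0$ and all $\varepsilon\in(0,1)$, PABF and centred ABF satisfy $E(\psi_t)\le\varepsilon$ for
\[
t\ge\beta^k\ln\big((2+E(\psi_0))/\varepsilon\big).
\]
Standard ABF has this property with $e^{o(\beta)}$ in place of $\beta^k$ if and only if $\delta_*=0$. Potentials with $\delta_0=0<\delta_1$ exist if and only if $b_1(M)>0$.
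\end{corollary}

\begin{remark}[Weighted projection]
The analysis in \cite{AL} uses the projection in $L^2(\psi_t^\xi)$, and the simulations there use the unweighted one. The two dynamics coincide on flat solutions, and we prove Proposition~\ref{prop:gen} for both. All our statements on PABF thus hold for either choice.
\end{remark}

\begin{remark}[Scope]
The initial conditions of Theorem~\ref{thm:trap} are constructed for the purpose, and we do not claim that every initial condition gets trapped. We do not treat finitely many replicas, running time averages, ranges with a boundary or general nonlinear reaction coordinates. In particular, the slower exploration reported for PABF in some finite simulations \cite{Henin} lies outside the mean-field model.
\end{remark}

\section{An example}\label{sec:ex}

\subsection{Two coupled angles}

Take $M=\T$, $d=1$ and, for a small fixed $a>0$,
\[
V(z,y)=-\cos\big(2\pi(2y-z)\big)-a\cos(2\pi y).
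\]
By the implicit function theorem, each function $V(z,\cdot)$ has exactly two local minima and two local maxima. The minima form one closed curve, the valley, which covers $M$ twice:
\[
z=\tau \bmod 1,\qquad y=\tau/2+O(a),\qquad\tau\in\R/2\mathbb Z.
\]
Along the valley, the potential is $v(\tau)=-1-a\cos(\pi\tau)+O(a^2)$, where the error is measured in $C^2$. Hence $U_V=\max(w,0)$ on the valley, with
\[
w(\tau)=v(\tau)-v(\tau+1)=-2a\cos(\pi\tau)+O(a^2).
\]
The function $w$ has exactly two critical points.

Every point is joined to the valley by a path in its fibre along which $U_V$ decreases. For $s>0$, the set $\{w<s\}$ is an arc or the whole valley. So all the sets $\{U_V<s\}$ are connected. For $0<s<\max w$, the set $\{U_V<s\}$ avoids the fibrewise maxima and retracts along the fibres onto an arc, so that $dz$ is exact on it. For $s>\max w$, it contains the valley, along which $\oint dz=2$. Therefore
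\[
\delta_0=0,\qquad\delta_1=\max w=2a+O(a^2)>0.
\]
The same argument applies to all sufficiently small $C^2$ perturbations of $V$.

The two wells of a fibre are separated by a barrier $2+O(a)$. The bounds of \cite{AL,LMM,LRS} thus give a rate $e^{-(2+O(a))\beta}$ for both methods. By Theorem~\ref{thm:arr}, the true asymptotic rate of ABF is $e^{-(2a+O(a^2)+o(1))\beta}$. Subtracting from the bias the single number $\int F_t\,dz$ makes the relaxation time polynomial in $\beta$.

At equilibrium, the replicas occupy the arc $\{w\le0\}$, which has length one. In the states of Theorem~\ref{thm:trap}, with $\theta$ a small multiple of $\tau$ near this arc, they occupy a shifted arc of the same length. The histogram is still flat, and ABF cancels the force which would slide the arc back.

\subsection{Other manifolds}\label{sec:other}

Let $b_1(M)>0$. There is a smooth map $M\to\T$ with nonzero degree along some loop. This loop has a nonzero intersection number with some component $\Sigma$ of a regular level set. So $\Sigma$ is a connected two-sided hypersurface which does not separate $M$.

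Let $\vartheta:M\to\T$ be a smooth map which vanishes outside a collar $\Sigma\times(0,1)$, and which in the collar is a strictly increasing function of the second variable, making one turn. Then $\vartheta$ is onto with connected fibres, so that preimages of connected sets are connected. Moreover, $d\vartheta$ is closed and not exact, so it differs from a nonzero harmonic field by a gradient. With $V$ as above, the potential $V(\vartheta(z),y_1)$ therefore satisfies $\delta_0=0<\delta_1$.

\section{Proofs}\label{sec:proofs}

In Sections~\ref{sec:diss}--\ref{sec:p1}, the constants $C,c>0$ depend only on $M$. We write $\langle\cdot\rangle$ for the conditional expectation given $z$ under $\psi$, and $\langle\cdot\rangle_\infty$ for the same under $\pin$. Test functions depending only on $z$ show that $\lambda\le\lambda_M$.

\subsection{Entropy dissipation and proof of Proposition~\ref{prop:gen}}\label{sec:diss}

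Set
\[
p=\psi/\psi^\xi,\qquad\ell=\ln(p/\pin),\qquad R=\beta(F[\psi]-\nabla A),\qquad u=\nabla\ell-R.
\]
Since $\langle\nabla_z\ln p\rangle=0$, we have $\langle\nabla_z\ell\rangle=R$. The component $u_z$ of $u$ along $M$ thus satisfies $\langle u_z\rangle=0$. By the Csisz\'ar--Kullback inequality,
\begin{equation}\label{eq:pinsker}
|R|\le2K,\qquad |R(z)|^2\le2\beta^2\|\nabla V\|_\infty^2\,H\big(p(z,\cdot)\,|\,\pin(z,\cdot)\big).
\end{equation}
This gives the last assertion of the proposition. Since $Q\nabla A=0$, equation \eqref{eq:fp} and its marginal read
\begin{equation}\label{eq:flux}
\partial_t\psi=\dv\big(\psi(u+\nabla\ln\psi^\xi+QR)\big),\qquad
\partial_t\psi^\xi=\Delta\psi^\xi+\dv(\psi^\xi QR).
\end{equation}
The field $QR$ is divergence-free, so flatness is preserved. The microscopic entropy $E_m=\int\ell\psi$ satisfies
\begin{equation}\label{eq:Em}
\frac{dE_m}{dt}=-\int|u|^2\psi-\int R\cdot\nabla\psi^\xi-\int R\cdot QR\;\psi^\xi.
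\end{equation}
For flat solutions, this is $\frac d{dt}E(\psi_t)=-D(\psi_t)$, where
\begin{equation}\label{eq:D}
D(\psi)=\int|u|^2\psi+\|QR\|^2=\min_{S\in\ker Q}\int|\nabla\ell-S|^2\psi.
\end{equation}
Consequently $\Lambda=\inf D/(2E)$, the infimum being over flat densities, and $\Lambda_\rA\le\Lambda_\rC\le\Lambda_\rP$. The functional $D_\rA=\int|u|^2\psi$ is a one-marginal version of the projected Fisher information of \cite{CLP}. The proofs in \cite{AL,LRS} keep only its part along $y$.

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
A divergence-free drift disappears from the $L^2$ energy identity, for the equation on $\psi^\xi$ and for its adjoint. Nash's argument (used in this context in \cite{LMM}) then gives
\[
\|\psi^\xi_t\|_\infty\le Ct^{-m/2}\quad(t\le1),\qquad
\|\psi^\xi_t-1\|_\infty+\int_t^{t+1}\|\nabla\psi^\xi_r\|\,dr\le Ce^{-\lambda_Mt}\quad(t\ge1).
\]
Choose $t_0\ge1$, depending only on $M$, such that $\frac12\le\psi_t^\xi\le\frac32$ for $t\ge t_0$.

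We have $E=E_m+\int\psi^\xi\ln\psi^\xi$, and the derivative of the last term is $-\int|\nabla\psi^\xi|^2/\psi^\xi$. By \eqref{eq:Em}, Young's inequality and H\"older's inequality,
\[
\frac{dE}{dt}\le K^2+2K\|QR\|_{L^{m+1}}\|\psi^\xi\|_\infty^{1/(m+1)}.
\]
Hence $E(\psi_t)\le E(\psi_0)+CK^2$ for $t\le t_0$. For $t\ge t_0$, we apply the definition of $\Lambda$ to the flat density $p$:
\[
\int|u|^2\psi+\|QR\|^2\ge\tfrac12D(p)\ge\Lambda E(p)\ge\tfrac23\Lambda E_m.
\]
Therefore
\[
\frac{dE_m}{dt}\le-\tfrac23\Lambda E_m+2K\|\nabla\psi^\xi\|+4K^2\|\psi^\xi-1\|.
\]
We conclude by Gronwall's lemma and the bound $\int\psi^\xi\ln\psi^\xi\le\|\psi^\xi-1\|^2$.

For the weighted projection, $QR$ is replaced in \eqref{eq:flux} and \eqref{eq:Em} by a field $S$ such that $R-S$ is a gradient and $\dv(\psi^\xi S)=0$. The marginal then solves the heat equation, and
\[
\int R\cdot S\,\psi^\xi=\int|S|^2\psi^\xi\ge(\min\psi^\xi)\|Q_\rP R\|^2.
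\]
The same proof applies.
\end{proof}

The asymptotic rate is given by the quadratic approximation of \eqref{eq:D}. Set
\[
\widetilde\varphi=\varphi-\langle\varphi\rangle_\infty,\qquad N(\varphi)^2=\int\varphi^2\pin,\qquad
\cQ(\varphi)=\min_{S\in\ker Q}\int|\nabla\varphi-S|^2\pin.
\]
Since $\ker Q$ contains the gradients, $\cQ(\varphi)=\cQ(\widetilde\varphi)$.

\begin{lemma}\label{lem:lin}
For each of the three dynamics, $\Gamma=\inf_\varphi\cQ(\varphi)/N(\widetilde\varphi)^2$. In particular, $\Gamma_\rA\le\Gamma_\rC\le\Gamma_\rP$.
\end{lemma}

\begin{proof}
Call the infimum $\Gamma'$. Start from $(1+\varepsilon\varphi_0)\pin$ with $\langle\varphi_0\rangle_\infty=0$. At a fixed time, $E(\psi_t)=\frac12\varepsilon^2N(\varphi_t)^2+o(\varepsilon^2)$, where
\[
\pin\partial_t\varphi=\dv\big(\pin(\nabla\varphi-(1-Q)\langle\nabla_z\varphi\rangle_\infty)\big).
\]
This is the symmetric semigroup of the form $\cQ$. The spectral theorem and Jensen's inequality give
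\[
N(\varphi_t)\ge N(\varphi_0)\exp\big(-t\cQ(\varphi_0)/N(\varphi_0)^2\big).
\]
Letting $\varepsilon\to0$ and then $t\to\infty$ in \eqref{eq:rate}, we get $\Gamma\le\Gamma'$.

Conversely, fix $V$ and $\beta$. The conditional measures are bounded perturbations of $dy$, so they satisfy a uniform logarithmic Sobolev inequality, and $\Lambda>0$. By parabolic regularity, the densities $\psi_t$, $t\ge1$, are bounded in a H\"older space, uniformly in $\psi_0$. Given $\varepsilon>0$, there is therefore a time after which $\|\ell\|_\infty\le\varepsilon$ for all flat solutions. From then on,
\[
D\ge e^{-\varepsilon}\cQ(\ell)\ge e^{-\varepsilon}\Gamma'N(\widetilde\ell)^2.
\]
In each fibre, $H(p|\pin)=\int_0^1r\Var_{\pin^{r\ell}}(\ell)\,dr$ and $\pin^{r\ell}\le e^{2\varepsilon}\pin$. So $2E\le e^{2\varepsilon}N(\widetilde\ell)^2$, and $\Gamma\ge e^{-3\varepsilon}\Gamma'$.
\end{proof}

\subsection{The curl of the estimated mean force}

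From now on, $\psi$ is flat. We write
\[
R=\nabla g+h+\Pi'R,\qquad h=\Pi R,\qquad\min g=0,
\]
and we define
\begin{equation}\label{eq:I}
I(\psi)=\int|\nabla\ell-\nabla g-h|^2\psi=D_\rA(\psi)+\|\Pi'R\|^2.
\end{equation}
This is the minimum of $\int|\nabla\ell-S|^2\psi=D_\rA+\|R-S\|^2$ over closed fields $S$ on $M$. Note that $D_\rC=D_\rA+\|h\|^2$ and $D_\rP=I+\|h\|^2$.

\begin{lemma}\label{lem:curl}
For every flat density, $I\le CK^2D_\rA$. Consequently, $D_\rP\le CK^2D_\rC$.
\end{lemma}

\begin{proof}
In local coordinates on $M$, $\partial_i\ln\psi$ and $u_i-\beta\partial_iV$ differ by a function of $z$. Differentiating $F_j=\langle\partial_jV\rangle$ gives
\[
\partial_iF_j=\langle\partial_i\partial_jV\rangle-\beta\Cov(\partial_iV,\partial_jV)+\Cov(u_i,\partial_jV),
\]
with covariances conditional on $z$. The first two terms are symmetric in $(i,j)$. Hence
\[
dR=\beta\,\big\langle u_z\wedge(f-F)\big\rangle,
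\]
and $\|dR\|^2\le CK^2D_\rA$. We conclude by \eqref{eq:hodge} and \eqref{eq:I}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ideal}}\label{sec:p1}

By tensorization, $dx$ satisfies a logarithmic Sobolev inequality whose constant depends only on $M$. We apply it to $w^2\pin$, and use $\pin\ge e^{-K}$ and $|\nabla\ln\pin|\le2K$. This gives
\begin{equation}\label{eq:def}
\Ent_{\pin}(w^2)\le C\int|\nabla w|^2\pin+CK^2\int w^2\pin.
\end{equation}
Rothaus' lemma \cite[Section~5.1]{BGL} states that $\Ent(w^2)\le\Ent((w-\bar w)^2)+2\Var(w)$, where $\bar w$ is the mean of $w$. With \eqref{eq:def} and $\lambda\le\lambda_M$, it yields
\begin{equation}\label{eq:lsi}
\Ent_{\pin}(w^2)\le\frac{CK^2}\lambda\int|\nabla w|^2\pin.
\end{equation}
Taking $w=e^{\ell/2}$ in \eqref{eq:def}, and using $\int|\nabla\ell|^2\psi=D_\rA+\|R\|^2$, we also get
\begin{equation}\label{eq:crude}
E\le C(D_\rA+K^2).
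\end{equation}

The dissipation compares $\psi$ with the equilibrium of the current bias, which may be much more metastable than $\pin$. The next lemma allows us to use \eqref{eq:lsi} nevertheless. The normalization $\min g=0$ is what makes it effective.

\begin{lemma}\label{lem:loc}
Let $\psi$ be flat, let $\theta$ be smooth with $\|\theta\|_\infty\le1$, and let $w=e^{(\ell-g-\theta)/2}$. Then
\[
E(\psi)\le C\Big(D_\rA(\psi)+\|\theta\|_\infty^2+\frac{K^{m+5}}\lambda\int|\nabla w|^2\pin\Big).
\]
\end{lemma}

\begin{proof}
Let $b=\int w^2\pin\,dy=e^{-g}\langle e^{-\theta}\rangle$, so that $e^{-g-1}\le b\le e^{-g+1}\le e$. Let $q=w^2\pin/b$. The chain rule for the entropy reads
\begin{equation}\label{eq:chain}
\Ent_{\pin}(w^2)=\Ent_{dz}(b)+\int b(z)\,H\big(q(z,\cdot)\,|\,\pin(z,\cdot)\big)\,dz.
\end{equation}

\emph{First case: $\max g\ge5$.} Since $|R|\le2K$, the norm of $\nabla g$ in $L^{m(m+1)}$ is at most $CK$. By Morrey's inequality,
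\begin{equation}\label{eq:holder}
|g(z)-g(z')|\le CK\operatorname{dist}(z,z')^{m/(m+1)}.
\end{equation}
So there are two balls of volume at least $cK^{-m-1}$, with $g\le1$ on one and $g\ge4$ on the other. We have $b\ge e^{-2}$ on the first and $b\le e^{-3}$ on the second. Since $b\le e$,
\[
\Ent_{dz}(b)\ge\frac{\Var_{dz}(b)}{2e}\ge cK^{-m-1}.
\]
By \eqref{eq:crude} and \eqref{eq:chain}, $E\le CD_\rA+CK^{m+3}\Ent_{\pin}(w^2)$.

\emph{Second case: $\max g<5$.} Then $b\ge e^{-6}$, and \eqref{eq:chain} gives $E(q)\le e^6\Ent_{\pin}(w^2)$. Moreover $\psi=qe^\sigma$ with $|\sigma|\le2\|\theta\|_\infty$. The function $\Phi(r)=r\ln r-r+1$ satisfies
\[
\Phi(re^\sigma)\le C\big(\Phi(r)+\sigma^2\big)\qquad(r\ge0,\ |\sigma|\le2).
\]
Indeed, $\Phi(r)$ is comparable to $(r-1)^2$ on bounded sets, and to $r\ln r$ at infinity. Integrating against $\pin$, with $r=q/\pin$, gives $E(\psi)\le C(E(q)+\|\theta\|_\infty^2)$.

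In both cases, \eqref{eq:lsi} concludes the proof.
\end{proof}

\emph{Lower bounds.} Take $\theta=0$. Since $g\ge0$,
\[
4\int|\nabla w|^2\pin=\int|\nabla\ell-\nabla g|^2e^{-g}\psi\le D_\rP.
\]
Lemma~\ref{lem:loc} gives $\Lambda_\rP\ge\lambda/(CK^{m+5})$, and Lemma~\ref{lem:curl} gives $\Lambda_\rP\le CK^2\Lambda_\rC$.

\emph{Upper bound.} Under $\pin$, the logarithm of the conditional density of $y_1$ given $z$ is $K$-Lipschitz. This density is thus bounded by $CK$, and the conditional variances of $\cos(2\pi y_1)$ and $\sin(2\pi y_1)$ add up to at least $cK^{-2}$. By Lemma~\ref{lem:lin},
\begin{equation}\label{eq:triv}
\Gamma_\rP\le CK^2.
\end{equation}
This suffices if $\lambda>\lambda_M/4$. Otherwise, let $\varphi$ be an eigenfunction of the ideal dynamics for $\lambda$, with $N(\varphi)=1$. Then $\cQ_\rP(\varphi)\le\lambda$. The identity
\begin{equation}\label{eq:commute}
\nabla\langle\varphi\rangle_\infty=\langle\nabla_z\varphi\rangle_\infty-\beta\langle\widetilde\varphi f\rangle_\infty,
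\end{equation}
valid for every smooth function, and the Poincar\'e inequality on $M$ give
\[
1\le N(\widetilde\varphi)+\|\langle\varphi\rangle_\infty\|\le N(\widetilde\varphi)+\lambda_M^{-1/2}\big(\sqrt\lambda+KN(\widetilde\varphi)\big).
\]
So $N(\widetilde\varphi)\ge c/K$ and $\Gamma_\rP\le CK^2\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:abf}}

The constants may now depend on $d$. For $h\in\cH$, let $\theta_h$ be the solution of
\begin{equation}\label{eq:corr}
\dv\big(\pin(h-\nabla\theta_h)\big)=0,\qquad\int\theta_h\pin=0.
\end{equation}
For every smooth $\varphi$,
\begin{equation}\label{eq:pyth}
\int|\nabla\varphi-h|^2\pin=\int|\nabla(\varphi-\theta_h)|^2\pin+\int|\nabla\theta_h-h|^2\pin.
\end{equation}
We need a bound on $\theta_h$ which does not involve $\lambda$.

\begin{lemma}\label{lem:corr}
There is a constant $C_1$ such that $\|\theta_h\|_\infty\le C_1K^{n-1}\|h\|$.
\end{lemma}

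\begin{proof}
Let $r=r_0/K$, with $r_0$ small depending on $\cD$. Take a partition of unity $(\chi_j)$ subordinate to at most $Cr^{-n}$ balls $B(x_j,r)$. Up to a constant, $\theta_h=\sum_j\theta_j$, where $\dv(\pin(\chi_jh-\nabla\theta_j))=0$. Testing this equation with $\theta_j$ gives
\[
\int|\nabla\theta_j|^2\pin\le\int\chi_j^2|h|^2\pin.
\]
On $B(x_j,4r)$, the ratio $\pin/\pin(x_j)$ lies between two positive constants. Also $\|h\|_\infty\le C\|h\|$, since $\cH$ is finite-dimensional. The average of $|\nabla\theta_j|^2$ over this ball is therefore at most $C\|h\|^2$.

The Poincar\'e inequality on the ball and the local $L^2$--$L^\infty$ estimate for uniformly elliptic equations \cite[Theorem~8.17]{GT} show that the oscillation of $\theta_j$ on $B(x_j,2r)$ is at most $Cr\|h\|$. Outside $B(x_j,r)$, $\theta_j$ solves the homogeneous equation. By the maximum principle, the same bound holds for its oscillation on $\cD$. It remains to sum over $j$.
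\end{proof}

\emph{Lower bound on $\Lambda_\rA$.} Let $\psi$ be flat, with $g$ and $h$ as in \eqref{eq:I}. Since $\psi=\pin^{\ell-g}$, the definition of $\kappa_*$ gives $\kappa_*\|h\|^2\le I$. We claim that
\begin{equation}\label{eq:key}
E\le C\big(D_\rA+K^{2n}\|h\|^2+K^{m+5}I/\lambda\big).
\end{equation}
If $C_1K^{n-1}\|h\|>1$, this follows from \eqref{eq:crude}. Otherwise, we apply Lemma~\ref{lem:loc} with $\theta=\theta_h$. Set $\omega=h-\nabla\theta_h$. Since $\psi=e^{g+\theta_h}w^2\pin\ge e^{-1}w^2\pin$,
\[
eI\ge\int|2\nabla w-w\omega|^2\pin=4\int|\nabla w|^2\pin+\int w^2|\omega|^2\pin.
\]
Here the cross term $-2\int\nabla(w^2)\cdot\omega\,\pin$ vanishes by \eqref{eq:corr}. This proves \eqref{eq:key}. By Lemma~\ref{lem:curl} and $m+7\le2n+4$, we obtain $\min(\lambda,\kappa_*)E\le CK^{2n+4}D_\rA$.

\emph{Lower bound on $\Gamma_\rA$.} Let $\langle\varphi\rangle_\infty=0$. Apply Lemma~\ref{lem:curl} to $(1+\varepsilon\varphi)\pin$, divide by $\varepsilon^2$ and let $\varepsilon\to0$. This gives a function $g$ on $M$ and $h\in\cH$ such that
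\[
\int|\nabla(\varphi-g)-h|^2\pin\le CK^2\cQ_\rA(\varphi).
\]
By \eqref{eq:pyth}, the left-hand side is at least $\lambda\Var_{\pin}(\varphi-g-\theta_h)+\kappa_1\|h\|^2$. Since $\varphi$ is orthogonal to the functions of $z$,
\[
N(\varphi)^2\le\Var_{\pin}(\varphi-g)\le2\Var_{\pin}(\varphi-g-\theta_h)+2\|\theta_h\|_\infty^2.
\]
Lemma~\ref{lem:corr} then gives $\min(\lambda,\kappa_1)N(\varphi)^2\le CK^{2n}\cQ_\rA(\varphi)$.

\emph{Upper bounds.} Theorem~\ref{thm:ideal} gives $\Lambda_\rA\le\Gamma_\rA\le CK^2\lambda$. In view of \eqref{eq:triv}, it is enough to consider the pairs $(h,\varphi)$ for which the quotient in \eqref{eq:kappa} is at most $1/4$. Let $J$ denote the numerator of this quotient.

For $\kappa_1$, we have $\cQ_\rA(\varphi)\le J$ and $\|\langle\nabla_z\varphi\rangle_\infty-h\|\le\|h\|/2$. Applying $\Pi$ to \eqref{eq:commute} gives $\|h\|/2\le KN(\widetilde\varphi)$. Hence $\Gamma_\rA\le4K^2J/\|h\|^2$.

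For $\kappa_*$, let $\psi=\pin^\varphi$. The functions $\ell$ and $\varphi$ differ by a function of $z$, so
\begin{equation}\label{eq:J}
D_\rA(\psi)\le I(\psi)\le J,\qquad\|\Pi R-h\|^2\le J\le\|h\|^2/4.
\end{equation}
By \eqref{eq:pinsker}, $\|h\|^2/4\le\|R\|^2\le2K^2E(\psi)$. Hence $\Lambda_\rA\le4K^2J/\|h\|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:arr}}

The potential is now fixed, $U=U_V$, and $\lesssim$ denotes an inequality up to a factor $C\beta^k$, with $C$ and $k$ independent of $\beta\ge1$. Since $V$ is Lipschitz,
\begin{equation}\label{eq:lap}
e^{-\beta U}\le\pin\lesssim e^{-\beta U}.
\end{equation}
By Theorems~\ref{thm:ideal} and~\ref{thm:abf}, it suffices to prove the two lemmas below. The first one adapts classical results, due to Holley, Kusuoka and Stroock \cite{HKS} for the spectral gap, and to Kozlov and Piatnitski \cite{KP} for the effective diffusion in a periodic potential. We give the proof because $U$ is only Lipschitz.

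\begin{lemma}
One has $\lambda\gtrsim e^{-\beta\delta_0}$, $-\beta^{-1}\ln\lambda\to\delta_0$ and $-\beta^{-1}\ln\kappa_1\to\delta_1$.
\end{lemma}

\begin{proof}
Cover $\cD$ by $O(\beta^n)$ balls $\cB_j=B(x_j,1/\beta)$, with $U(x_0)=0$. Each $\cB_j$ is linked to $\cB_0$ by a chain of distinct, consecutively intersecting balls, on which $U\le U(x_j)+\delta_0+C/\beta$. Let $\varphi_0$ be the average of $\varphi$ on $\cB_0$ for $dx$. The Poincar\'e inequality on the tripled balls of the chain and \eqref{eq:lap} give
\[
\int_{\cB_j}(\varphi-\varphi_0)^2\pin\lesssim e^{\beta\delta_0}\int|\nabla\varphi|^2\pin.
\]
Summing over $j$ proves that $\lambda\gtrsim e^{-\beta\delta_0}$.

If $\delta_0=0$, the bound $\lambda\le\lambda_M$ completes the estimate of $\lambda$. Otherwise, let $U(x)+U(x')<s<\mathsf H(x,x')$. There is a smooth function, locally constant on $\{U<s\}$, equal to $1$ near $x$ and to $0$ near $x'$. It shows that $\lambda\lesssim e^{-\beta(s-U(x)-U(x'))}$, and we optimize over $x$, $x'$ and $s$.

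For $\kappa_1$, we may assume that $b_1(M)>0$. If $\nabla\theta=h\ne0$ on $\{U<s\}$, the choice $\varphi=\theta$ gives $\kappa_1\lesssim e^{-\beta s}$. Now let $s>\delta_1$. We claim that
\[
\inf_{\|h\|=1,\ \varphi}\int_{\{U<s\}}|\nabla\varphi-h|^2dx>0.
\]
If not, take a minimizing sequence along which $h$ converges. After subtracting a constant on each component of $\{U<s\}$, the functions $\varphi$ converge in $H^1_{\rm loc}$ to a primitive of the limit field. This primitive is smooth, and multiplying it by cutoff functions shows that $\delta_1\ge s$, a contradiction. By \eqref{eq:lap}, the claim gives $\kappa_1\gtrsim e^{-\beta s}$.
\end{proof}

\begin{lemma}
One has $-\beta^{-1}\ln\kappa_*\to\delta_*$.
\end{lemma}

\begin{proof}
We may assume that $b_1(M)>0$. If $\nabla\theta=h\ne0$ on $\{U_{V-\theta}<s\}$, use the pair $(\beta h,\beta\theta)$ in \eqref{eq:kappa}. The density $\pin^{\beta\theta}$ is the biased density of $V-\theta$, so \eqref{eq:lap} gives $\kappa_*\lesssim e^{-\beta s}$.

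Conversely, assume that $\kappa_*<e^{-\beta s}$ along a sequence $\beta\to\infty$, with $s>0$. We have to show that $\delta_*\ge s$. We extract subsequences without further notice.

\emph{Step 1: compactness.} Take $\psi=\pin^\varphi$ for a nearly optimal pair. By \eqref{eq:J}, we may replace this pair by $h=\Pi R$ and $\varphi=\ell-g$. Then
\[
0<\|h\|\le2K,\qquad J:=\int|\nabla\varphi-h|^2\psi\le4e^{-\beta s}\|h\|^2.
\]
We have $\psi=e^{\varphi-\beta W_\beta}$, with $W_\beta=V-A-g/\beta$. By \eqref{eq:holder}, $W_\beta$ converges uniformly to a continuous function $W$, and $V-W$ depends only on $z$. Also $h/\|h\|\to\widehat h\neq0$ and $h/\beta\to h_0$, where $h_0$ is a nonnegative multiple of $\widehat h$.

Fix $0<\varepsilon<s/16$. Cover $\cD$ by finitely many convex open balls $\cB_j$, independent of $\beta$. We take them so small that $\osc_{\cB_j}W\le\varepsilon$, and that the primitive $\sigma_j$ of $h$ on $\cB_j$ which vanishes at the centre satisfies $|\sigma_j|\le\varepsilon\beta$. Let $W_j=\inf_{\cB_j}W$ and $\varphi_j=\varphi-\sigma_j$. Let $\mu_j$ be a median of $\varphi_j$ on $\cB_j$ for $dx$, and set
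\[
e_j=\lim(W_j-\mu_j/\beta)\in[-\infty,\infty].
\]
For large $\beta$,
\begin{equation}\label{eq:ball}
|\ln\psi-\varphi_j+\beta W_j|\le3\varepsilon\beta\ \text{ on }\cB_j,\qquad
\int_{\cB_j}|\nabla\varphi_j|^2e^{\varphi_j}dx\le e^{\beta(W_j+3\varepsilon)}J.
\end{equation}
Since $\psi$ has mass one, $e_j\ge-3\varepsilon$.

\emph{Step 2: location of the mass.} The Poincar\'e inequality around the median, applied to $e^{\varphi_j/2}$, gives
\[
\int_{\cB_j}\psi\le C\big(e^{\mu_j-\beta(W_j-3\varepsilon)}+e^{6\varepsilon\beta}J\big).
\]
The balls with $e_j>3\varepsilon$ thus have vanishing mass. Since $\psi$ is flat, the closures of the balls with $e_j\le3\varepsilon$ project onto the whole of $M$.

\emph{Step 3: gluing the primitives.} Call $\cB_j$ \emph{good} if $e_j<s-4\varepsilon$, and let $O$ be the union of the good balls. On a good ball, truncate $\varphi_j-\mu_j$ to $[-1,1]$. By \eqref{eq:ball} and the Poincar\'e inequality, the truncated function has $L^2$ norm at most $Ce^{-\varepsilon\beta/2}\|h\|$, which is both $o(1)$ and $o(\|h\|)$. Therefore
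\begin{equation}\label{eq:meas}
(\varphi_j-\mu_j)/\|h\|\to0\quad\text{in measure on }\cB_j.
\end{equation}
On the intersection of two good balls, $(\sigma_i+\mu_i)-(\sigma_j+\mu_j)$ is constant. By \eqref{eq:meas}, this constant is $o(\|h\|)$.

This has two consequences. First, the integral of $h$ along a fixed loop in $O$ is a finite sum of such constants. So $\widehat h=\nabla\theta_1$ on $O$, for a bounded smooth function $\theta_1$. Second, the limits of $(\sigma_j+\mu_j)/\beta$ define a bounded smooth function $\theta_0$ on $O$, such that
\[
\nabla\theta_0=h_0,\qquad e_j-\varepsilon\le W-\theta_0\le e_j+2\varepsilon\quad\text{on each good ball }\cB_j.
\]

\emph{Step 4: room for a cutoff.} Let $O'$ be the union of the balls with $e_i<s-8\varepsilon$. We claim that any ball $\cB_j$ which meets such a ball $\cB_i$ is good. This implies $\overline{O'}\subset O$.

Let $\nu=\mu_i-3\varepsilon\beta$. By \eqref{eq:meas}, for large $\beta$ we have $\varphi_j\ge\nu+1$ on at least half of $\cB_i\cap\cB_j$. Since $|W_i-W_j|\le\varepsilon$, \eqref{eq:ball} shows that the truncation of $\varphi_j$ to $[\nu,\nu+1]$ has Dirichlet energy at most $e^{\beta(e_i+7\varepsilon+o(1))}J$, which tends to zero. By the Poincar\'e inequality, this truncation cannot also be equal to $\nu$ on half of $\cB_j$. So $\mu_j>\nu$ for large $\beta$, and $e_j\le e_i+4\varepsilon<s-4\varepsilon$.

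\emph{Step 5: conclusion.} Choose $\chi\in C_c^\infty(O;[0,1])$ equal to $1$ on $\overline{O'}$, and $\eta>0$ with $\eta|\theta_1|\le\varepsilon$. For a large constant $L$, set
\[
\theta=\chi(\theta_0+\eta\theta_1)-(1-\chi)L.
\]
On $O'$, $\nabla\theta$ is the nonzero harmonic field $h_0+\eta\widehat h$. Outside $O'$, we have $W-\theta\ge s-10\varepsilon$. By Step~2, the minimum of $W-\theta$ on each fibre is at most $6\varepsilon$. Hence
\[
U_{V-\theta}=U_{W-\theta}\ge s-16\varepsilon\quad\text{outside }O'.
\]
So $\delta_*\ge s-16\varepsilon$, and we let $\varepsilon\to0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:trap} and Corollary~\ref{cor:dich}}

Here the constants hidden in $\lesssim$ are also independent of time. Set
\[
O=\{U_{V-\theta}<s\},\qquad B^*=h+\nabla A^*,\qquad G_t=F_t-B^*.
\]
The field
\[
v:=\nabla\ln\psi^*+\beta(\nabla V-B^*)=\beta(\nabla\theta-h)
\]
vanishes on $O$, and $|v|\lesssim1$.

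\emph{Step 1: entropy is produced only outside $O$.} By \eqref{eq:flux}, $\partial_t\psi=\dv(\psi u)$. Moreover, $\nabla\ln(\psi/\psi^*)=u-v+\beta G_t$. The field $G_t$ depends only on $z$, and $\langle u_z\rangle=0$. Thus
\[
\frac d{dt}H(\psi_t|\psi^*)=-\int u\cdot(u-v)\psi_t\le\frac14\int|v|^2\psi_t\lesssim\int_{O^c}\psi_t.
\]
As in \eqref{eq:pinsker}, $\|F_t-F[\psi^*]\|^2\lesssim H(\psi_t|\psi^*)$. In addition, $\beta(F[\psi^*]-B^*)=\int v_z\psi^*dy$ has norm $\lesssim e^{-\beta s}$, by \eqref{eq:lap}. Therefore
\begin{equation}\label{eq:G2}
\|G_t\|^2\lesssim e^{-\beta s}+\int_0^t\int_{O^c}\psi_r\,dx\,dr.
\end{equation}

\emph{Step 2: interpolation.} Let $\mathcal L_t=\Delta+b_t\cdot\nabla$ be the generator of \eqref{eq:sde}, so that $|b_t|\le2K$. For a fixed smooth function $\zeta$ on $\cD$, the average $w=\int\zeta\psi_t\,dy$ solves
\[
\partial_tw=\Delta w-\dv\Big(\int\big(2\nabla_z\zeta+\zeta(b_t)_z\big)\psi_t\,dy\Big)+\int(\mathcal L_t\zeta)\psi_t\,dy.
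\]
By flatness, $w$ and the two integrals are $\lesssim1$ in the uniform norm. The initial value of $w$ has $C^1$ norm $\lesssim1$. Duhamel's formula for the heat semigroup of $M$, on time intervals of length at most one, gives $\|w\|_{C^{1/2}}\lesssim1$.

Take for $\zeta$ the components of $f$ along finitely many smooth fields which span every tangent space of $M$. Since also $\|B^*\|_{C^1}\lesssim1$, we get $\|G_t\|_{C^{1/2}}\lesssim1$. So $|G_t|\ge\frac12\|G_t\|_\infty$ on a ball of radius $\gtrsim\|G_t\|_\infty^2$, and
\begin{equation}\label{eq:Ginf}
\|G_t\|_\infty^{m+1}\lesssim\|G_t\|.
\end{equation}

\emph{Step 3: the probability of leaving $O$.} Let $\mathbb P$ be the law of the ABF process. Let $\mathbb P^*$ be the law of the stationary diffusion with generator $\mathcal L^*=\Delta+\nabla\ln\psi^*\cdot\nabla$. Both start from $\psi^*$. Let $\tau$ be the hitting time of $O^c$.

Choose a smooth $\chi\ge0$, equal to $0$ on $\{U_{V-\theta}\le s/2\}$ and to $1$ on $O^c$. By It\^o's formula, stationarity and \eqref{eq:lap},
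\[
\mathbb P^*(\tau\le t)\le\int\chi\psi^*+t\int|\mathcal L^*\chi|\psi^*\lesssim(1+t)e^{-\beta s/2}.
\]
Before $\tau$, the two drifts differ by $\beta G_t$. Girsanov's theorem for the stopped processes and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:gir}
\int_{O^c}\psi_t\le\mathbb P(\tau\le t)\le\mathbb P^*(\tau\le t)^{1/2}\exp\Big(\frac{\beta^2}4\int_0^t\|G_r\|_\infty^2\,dr\Big).
\end{equation}

\emph{Step 4: closing the estimates.} Let $T\in(0,\infty]$ be the first time at which $\beta^2\int_0^T\|G_r\|_\infty^2dr=1$. For $t\le T$, \eqref{eq:G2} and \eqref{eq:gir} give $\|G_t\|^2\lesssim(1+t)^2e^{-\beta s/4}$. By \eqref{eq:Ginf},
\[
\|G_t\|_\infty^2\lesssim(1+t)e^{-4\alpha\beta}.
\]
For $t\le\min(T,e^{\alpha\beta})$, it follows that $\|G_t\|_\infty^2\lesssim e^{-3\alpha\beta}$ and $\beta^2\int_0^t\|G_r\|_\infty^2dr\lesssim e^{-2\alpha\beta}$. So $T>e^{\alpha\beta}$ for large $\beta$, and the bound on $G_t$ is proved. Since $h$ is orthogonal to gradients, $\|F_t-\nabla A\|\ge\|h\|-\|G_t\|\ge\|h\|/2$.

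\emph{Step 5: the projected estimate.} Assume that $\delta_1>0$. Take $s>0$, $h_1\in\cH\setminus\{0\}$ and $\theta_1$ such that $\nabla\theta_1=h_1$ on $\{U_V<2s\}$. For small $\eta>0$, the triple $(s,\eta h_1,\eta\theta_1)$ satisfies the assumption of the theorem. As $\beta\to\infty$, the corresponding difference $A-A^*$ converges uniformly to
\[
k_\eta(z)=\max_y\big(\eta\theta_1-U_V\big)(z,y).
\]
As $\eta\to0$, $k_\eta(z)/\eta$ converges to $\max\{\theta_1(z,y):U_V(z,y)=0\}$.

Suppose that this limit is a constant function. The compact set $\{U_V=0\}$ is covered by finitely many balls, on each of which $\theta_1$ depends only on $z$ and is a primitive of $h_1$. Then $M$ is covered by finitely many level sets of local primitives of $h_1$. The gradient of a function vanishes almost everywhere on a level set, so $h_1=0$, a contradiction.

We can thus fix a small $\eta$ for which $k_\eta$ is not constant. Since $\|\nabla A_t-\nabla A^*\|\le\|G_t\|$, the Poincar\'e inequality gives the last assertion of Theorem~\ref{thm:trap}, with $\varepsilon_0=\frac12\inf_c\|k_\eta-c\|$. \qed

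\begin{proof}[Proof of Corollary~\ref{cor:dich}]
The convergence times for PABF, for centred ABF, and for ABF when $\delta_*=0$, follow from Theorem~\ref{thm:arr} and Proposition~\ref{prop:gen}. If $\delta_*>0$, the initial condition of Theorem~\ref{thm:trap} satisfies $E(\psi^*)\le\beta\osc\theta$. By the last assertion of Proposition~\ref{prop:gen}, $E(\psi_t)$ stays above a positive constant until time $e^{\alpha\beta}$, so the property fails. Finally, $\delta_1=0$ if $b_1(M)=0$, and Section~\ref{sec:other} gives a potential with $\delta_0=0<\delta_1$ if $b_1(M)>0$.
\end{proof}

\end{document}
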